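# Collaborative Scoring in Every Fixed Binary Preference Model, with Any Number of Dishonest Participants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collaborative scoring, each of $n$ players wants to know whether it likes each of $n$ objects, but can evaluate only $B$ of them. We determine the achievable accuracy in every fixed *model* of binary preferences, meaning every rule that derives opinions from hidden features of players and objects. Up to polylogarithmic factors in the budget, only three error rates occur: $D$, $D+n/B$ and $n$. Here $D$ is the number of opinions on which a player departs from the model.

A single protocol, which is not told the model, attains the right rate in all of them. It tolerates any number of dishonest players and needs no shared randomness. The guarantee covers all but $\varepsilon n$ of the honest players and uses $B(\log n/\varepsilon)^{O(1)}$ probes per player. It requires large $n$ and $B\le n^c$, where $c>0$ depends on the model. Local computation is exponential.

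Dishonesty is not this cheap for arbitrary classes of preference matrices. We exhibit a class that needs only polylogarithmically many probes however many players crash, but polynomially many once $o(n)$ players lie.

**Keywords:** fault tolerance, collaborative filtering, randomized algorithms, active learning

## 1. INTRODUCTION

Suppose that the members of a program committee all rank the submissions in the same unknown order, but each sets the bar for acceptance at a different height. No two of them need have the same opinions. A member who reads $B$ of the $n$ papers, and copies the other opinions from the $n/B$ most similar colleagues, makes about $n/B$ mistakes. Can such a committee do better? Can it do so if nobody knows that the opinions have this structure, and most members lie?

Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam [8] studied collaborative scoring when preferences form clusters. They found that up to $n/(3B)$ dishonest players cause no asymptotic loss of accuracy. They asked for a stronger notion of optimality, for a larger number of dishonest players, and for unequal budgets. They also conjectured that, for every distribution of preferences, a player cannot beat its median distance to the $n/B$ closest players.

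Two general questions lie behind these. Which structures in the preferences make collaboration useful? And for which of them is dishonesty harmless?

**Preference models.**
We describe a structure by a function $f$. Player $p$ has a hidden feature $x_p$, object $o$ has a hidden feature $y_o$, and the opinion of $p$ about $o$ is $f(x_p,y_o)\in\{0,1\}$. Nothing is assumed about $f$ or about how features are distributed. Each player may also disagree with the model on $D$ arbitrary objects.

Our benchmark is the best $B$-probe protocol that is designed for $f$ and run by honest players only.

**Our results.**
Fix any model $f$. Let $n$ be large and $B\le n^{c}$, where $c=c(f)>0$.

- *Classification:* The benchmark error is $\Omega(D)$, $\Omega(D+n/B)$ or $\Omega(n)$, according to a combinatorial property of $f$ (Claim 3).
- *Optimality:* One protocol, independent of $f$ and $D$, matches the applicable bound within an absolute constant for all but $\varepsilon n$ honest players. It uses $B(\log n/\varepsilon)^{O(1)}$ probes. Each player may have its own $B$ and $D$ (Theorem 17).
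- *Fault tolerance:* This holds with any number of dishonest players and with private coins only.

In particular, almost every member of the committee above learns its opinions exactly with polylogarithmically many probes. This refutes the conjecture of [8], using a protocol that is not tailored to the distribution.

We also show that no general transformation of crash-tolerant protocols could give our result. For some classes of matrices that do not come from a fixed model, lies are exponentially more costly than crashes (Theorem 18).

Our protocol repeatedly fits a tentative preference matrix to random probes and then audits it. The difficulty is that a real mistake may be seen by only a handful of players, while dishonest players report mistakes everywhere. We therefore ration complaints and re-examine disputed entries at geometrically increasing sampling rates. Widespread mistakes keep attracting complaints, and the rations are too small to sustain many invented ones.

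We count only probes. The protocol uses exhaustive search, and its polylogarithmic factors are large. It does not replace [8] when the number of clusters is polynomial in $n$, or when every honest player must be served.

**Roadmap.**
Sections 2 and 3 give the model, the benchmark and the lower bounds. Section 4 discusses related work and Section 5 collects tools. Section 6 presents an exact protocol, which Section 7 extends to all models. Section 8 separates lies from crashes, and Section 9 concludes.

## 2. BASIC MODEL

There are $n$ players and $n$ objects. Player $p$ has an unknown vector $v(p)\in\{0,1\}^n$, and a *probe* reveals one coordinate of $v(p)$ to $p$. The *error* of its output $w(p)$ is the Hamming distance $|w(p)-v(p)|$.

Players proceed in synchronous steps and communicate through a bulletin board. Posts carry the author's identity, and everyone sees the same board at the end of each step. Missing or malformed posts are ignored.

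The preferences and the set of dishonest players are fixed before the execution. Dishonest players may collude and behave arbitrarily. They know all preferences and all coins tossed so far, including those of the current step.

Throughout, $n$ is sufficiently large, $\ell=\lceil\log_2 n\rceil+1$ and $\lambda=80\ell$. For a sum $X$ of $R$ independent indicators with mean $\mu$, we use the standard bounds

$$\Pr[X\ge a]\le 2^{-a}\ \ (a\ge6\mu),\qquad \Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge\mu+a]\le e^{-2a^2/R}.$$

## 3. COLLABORATIVE SCORING IN A PREFERENCE MODEL

A *model* is a function $f:X\times Y\to\{0,1\}$ on arbitrary nonempty sets. An *$f$-matrix* is a finite matrix of the form $(f(x_p,y_o))_{p,o}$. Features may repeat.

**Definition 1.** *$\mathrm{OPT}_f(n,B,D)$ is the least integer $E$ for which some protocol, with at most $B$ probes per player, has the following property. Whenever each $v(p)$ is within distance $D$ of row $p$ of a common $f$-matrix, the expected number of players with error at most $E$ is at least $n/2$. The protocol may depend on $f,n,B,D$ and use shared randomness, and all players are honest.*

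A *needle pattern* of size $k$ is the $k\times k$ identity matrix or its complement. The *needle number* of a matrix is the largest $k$ such that some $k$ rows and $k$ columns, suitably ordered, form a needle pattern.

**Definition 2.** *Every model $f$ is of exactly one of the following kinds, which determines its rate $\rho_f(B,D)$.*

| Kind | Condition | $\rho_f(B,D)$ |
|---|---|---|
| needle-free | $f$-matrices have bounded needle number | $D$ |
| intermediate | neither of the other two | $D+n/B$ |
| unrestricted | every finite binary matrix is an $f$-matrix | $n$ |

Models with finitely many player types are needle-free, as is the threshold model $f(x,y)=[y\ge x]$ of the introduction. The model $[\langle x,y\rangle\ge0]$ in a fixed dimension of at least three is intermediate.

**Claim 3.** *For integers $1\le B\le n/16$ and $0\le D\le n$, we have $\mathrm{OPT}_f(n,B,D)\ge\rho_f(B,D)/48$.*

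*Proof.* We use random inputs with independent rows. Once the coins and the other rows are fixed, player $p$ acts as a decision tree of depth $B$ on its own row. It suffices to show that such a tree succeeds with probability less than $1/2$.

First let $1\le D\le n/8$. Start from a constant $f$-matrix and flip a uniformly random set of $D$ entries in each row. The tree finds at most $DB/n\le D/16$ flips in expectation, so it finds at least $D/2$ with probability at most $1/8$. Otherwise some number $d>D/2$ of flips remain, placed uniformly among $m\ge15n/16$ unprobed entries.

For $j<d$ we have $\binom m{j+1}\ge6\binom mj$. Thus the output is at distance less than $d$ from at most $\sum_{j<d}\binom mj\le\frac15\binom md$ of the possible rows. Since $1/8+1/5<1/2$, we get $\mathrm{OPT}_f>D/2$. Monotonicity in $D$ then gives $\mathrm{OPT}_f\ge D/32$ for all $D\le n$. An unrestricted model allows all inputs, so there $\mathrm{OPT}_f\ge n/32$.

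Next suppose that $f$ realizes a needle pattern of size $k=4(B+1)$. Split the objects evenly among its columns, and give each player a uniformly random one of its rows. Along the path on which all answers have the off-diagonal value, the tree touches at most $B$ of the $k$ groups of objects. The output at the end of this path has distance less than $\lfloor n/k\rfloor$ from at most one of the $k$ possible rows. So the error is below $\lfloor n/k\rfloor$ with probability at most $1/4$, and $\mathrm{OPT}_f\ge n/(16B)$.

Finally, $\max\{D/32,\,n/(16B)\}\ge(D+n/B)/48$. □

Some exceptional players are unavoidable, even in the needle-free model $f(x,y)=x\wedge y$. Suppose that $\lfloor n/(2T)\rfloor$ players like one common random object and all other opinions are $0$. With $T$ probes each, they all miss that object with probability at least $1/2$.

## 4. RELATED WORK

Awerbuch et al. [4] studied the bulletin-board model for communities with identical preferences. Alon et al. [1] allowed similar preferences, and Nisgav and Patt-Shamir [13] improved the probe complexity. Gilbert et al. [8] added dishonest players, obtaining shared randomness by leader election. These works measure error by the diameter of a community. Another line of work seeks low-rank approximations, under gap or incoherence assumptions [6, 11]. We know of no earlier protocol that is optimal across all models.

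The closest analogue of our classification is due to Hanneke and Yang [9]. They consider one active learner who knows the hypothesis class and sees the unlabeled points. For classes of finite VC dimension and noiseless labels, their *star number* separates logarithmic label complexity from complexity roughly linear in the inverse error. The needle number is a symmetric variant of that parameter, and the second argument in Claim 3 is the corresponding lower bound. Our players know neither the class nor the points, and must obtain this information from untrusted peers.

Atminas [2] proved the structure theorem that we use for needle-free matrices. Mande, Sanyal and Zamaraev [12] study the total number of queries that a central algorithm needs to learn matchings and half graphs, which are identity and threshold matrices.

Augustine et al. [3] let peers download one common array despite a faulty majority. They double the probability of querying a contested bit, an idea that our audit also uses. Searching for large mutually consistent groups appears in Qiao's robust collaborative learning [14]. Our union bounds over short descriptions are Occam arguments [5]. Restricting to about $n/D$ objects in order to suppress $D$ disagreements follows [1, 8].

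## 5. BACKGROUND

### 5.1 Choosing Among Candidates

**Theorem 4** ([1]; see [8, Theorem 3]). *Given $k$ candidate vectors, a player running RSelect makes $O(k^2\log n)$ probes. With probability at least $1-n^{-3}$, it outputs a candidate whose error is at most an absolute constant times that of the best one.*

This procedure uses no communication.

### 5.2 Needle-Free Models

The first lemma is standard (see [2, Observation 2.8]).

**Lemma 5.** *Consider a matrix of needle number at most $s$, a set $A$ of rows and a set $C$ of columns. If every row of $A$ has the value $b$ in some column of $C$, then the same holds for a subset of $C$ of size at most $s$.*

*Proof.* Take a minimal such subset. For each of its columns, some row of $A$ has the value $b$ in that column and in no other column of the subset. These rows and columns form a needle pattern. □

**Theorem 6** ([2, Theorem 2.1], in matrix form). *For every $s$ there is a $K$ with the following property. The rows and the columns of any matrix of needle number at most $s$ can each be split into at most $K$ classes, so that no submatrix formed by one row class and one column class contains a needle pattern of size $2$.*

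A *tiling* of a matrix partitions its entries into nonempty rectangles $A\times C$, called *tiles*, on each of which the matrix is constant. The sets $A$ and $C$ need not be intervals. The *width* of a tiling is the largest number of tiles meeting a single row or column.

A matrix is *$P$-tame* if it has needle number at most $P$ and a tiling of width at most $P$. Submatrices inherit both properties.

**Lemma 7.** *If $f$ is needle-free and $n$ is large enough, every $f$-matrix with at most $n$ rows and $n$ columns is $\ell^2$-tame.*

*Proof.* In each submatrix given by Theorem 6, the supports of the rows are nested. Its rows and columns can therefore be placed in one list so that an entry is $1$ exactly when its column precedes its row.

Halve this list recursively. At each split, the entries between the two halves form at most two tiles, and each row or column meets at most one of them. The depth is at most $\ell$, so the whole matrix has a tiling of width at most $K\ell$. Both $K$ and the bound on the needle number depend only on $f$. □

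**Lemma 8.** *Let $Q$ be a set of players, $O$ a nonempty set of objects, $N=|Q|+|O|$ and $1\le P\le n$. There are at most $n^{5NP}$ pairs $(Z,W)$ in which $Z\subseteq Q$ and $W$ is a $Z\times O$ matrix with a tiling of width at most $P$.*

*Proof.* There are at most $NP$ tiles. Specify the value of each tile and, for each player and object, the list of at most $P$ tiles that meet it. This gives at most $2^{NP}(NP+1)^{NP}\le n^{5NP}$ descriptions. □

### 5.3 Intermediate Models

Call a matrix *coarse* if it has at most $\sqrt n$ distinct rows and at most $\sqrt n$ distinct columns.

**Lemma 9.** *For every intermediate $f$ there is a $c\in(0,1/2)$ such that the following holds for large $n$ and all $D\ge n^{1-c}$. Every $f$-matrix with $n$ columns is, row by row, within distance $D/2$ of a coarse matrix.*

*Proof.* Some $k\times k$ matrix is not an $f$-matrix. Hence both the rows and the columns of any $f$-matrix form families of VC dimension less than $k$.

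Haussler [10] showed that a family of vectors in $\{0,1\}^n$ with VC dimension at most $k$ and pairwise distances at least $\theta n$ has at most $e(k+1)(2e/\theta)^k$ members. Take a maximal set of rows with pairwise distances at least $n^{1-c}/2$. It has $K=O_k(n^{ck})$ members. Replace each row by the nearest member.

By Sauer's lemma [15], the resulting matrix has at most $(K+1)^k=O_k(n^{ck^2})$ distinct columns. Take $c=1/(3k^2)$. □

## 6. BASIC PROTOCOL

The protocol ExactScore is run by a set $Q$ of players on a nonempty set $O$ of objects. Its parameters are an integer $1\le P\le n$ and an accuracy $\gamma\in(0,1)$.

For the analysis, fix any set $G\subseteq Q$ of honest players whose true preferences on $O$ form a $P$-tame matrix. The protocol does not know $G$.

### 6.1 Preliminaries

Let $N=|Q|+|O|$, and set

$$\delta=\frac{\gamma}{5\ell},\quad \eta=\frac{\delta}{P^2},\quad \kappa=\frac\lambda\eta,\quad F=\frac{4\ell\kappa}{\delta},\quad t=\Big\lceil\frac{FP\lambda}{\delta^2}\Big\rceil,\quad L=\frac{6\ell\kappa P}{\delta^2}.$$

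The board determines a set of *active* players and a partly filled row for each of them. Initially all of $Q$ is active and all entries are blank. A deactivated player outputs the zero vector. Every search takes the lexicographically first solution, so the honest players always agree on the state.

A player is *good* if it belongs to $G$, is active, and has no wrongly filled entry.

### 6.2 Overview

At the start of phase $u$, every active player has at most $u$ blanks. The phase halves this bound while losing few good players. Figure 1 gives the protocol.

---

**Figure 1: ExactScore.** For $u=n,n/2,n/4,\dots$, let $h=u/F$ and do the following.

1. **Fit.** Each active player that has blanks probes $t$ of them, chosen independently and uniformly, and posts the results.

   A *proposal* is a set $Z$ of active players with a $Z\times O$ matrix, tiled with width at most $P$, that agrees with their filled entries and with these posts. Greedily select disjoint proposals of at least $\delta N$ players until none remains. Deactivate the uncovered players.

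   Let $W$ be the union of the selected matrices. If $h<1$, each active player outputs its row of $W$ and the protocol ends.

2. **Audit.** Cut each tile $A\times C$ into *strips* $A\times\{o\}$, $o\in C$. Go through the rates $\pi=2^{1-\ell},\dots,1/2,1$. A strip *opens* at the first rate with $\pi|A|\ge\kappa$, or at rate $1$ if there is no such rate. At each rate:

   (a) A player's *load* is $\pi$ times the number of open strips that meet its row. Deactivate all players with load above $L$.

   (b) Each active player draws each of its entries in open strips independently with probability $\pi$. Unless it drew more than $6L$ entries, it probes them and posts a *complaint* for each one that disagrees with $W$.

   (c) Ignore all complaints of any player that posts more than $\lambda\max\{1,\pi h\}$. A strip counts at most one complaint from each active member of $A$, and none from others.

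   (d) An open strip with fewer than $\pi\eta|A|/2$ complaints at this rate is *accepted*. Any other open strip is *rejected* if $\pi h\ge1$, and otherwise stays open. Accepted and rejected strips close.

3. **Fill.** Copy $W$ into all blanks that lie in accepted strips. Deactivate all players with more than $u/2$ blanks.

---

There are at most $\ell$ phases. An audit occurs only when $h\ge1$, so it closes every strip. In each lemma below, we condition on the execution before the coins under discussion are tossed.

### 6.3 Step 1: Fitting

Call a player *fit* if it was good at the start of the phase, is covered by a selected proposal, and has at most $h$ errors in its row of $W$.

**Lemma 10.** *With probability at least $1-n^{-14}$, all but $2\delta N$ good players are fit.*

*Proof.* The uncovered good players, with their true rows, form a proposal. So there are fewer than $\delta N$ of them.

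Fix a pair $(Z,W')$ counted in Lemma 8 that agrees with the filled entries. Suppose that it gives more than $h$ errors to each of at least $\delta^2N$ good players. These errors lie in blanks, so each probe of such a player exposes one with probability at least $h/u=1/F$. The pair becomes a proposal with probability at most
$$e^{-t\delta^2N/F}\le e^{-P\lambda N}.$$
As $n^{5NP}e^{-P\lambda N}\le n^{-14}$, we may assume that no such pair does. At most $1/\delta$ proposals are selected, so at most $\delta N$ covered good players are unfit. □

The union bound includes every pair, so it does not matter how dishonest players steer the selection.

### 6.4 Step 2: Auditing

We first limit the damage done by false complaints.

**Lemma 11.** *In every execution of the audit, at most $\delta N$ players are deactivated, and the rejected strips contain at most $\delta Nu/2$ entries.*

*Proof.* At rate $\pi$, at most $N\lambda\max\{1,\pi h\}$ complaints count. An open strip of size $|A|$ that is not accepted uses at least $\pi\eta|A|/2$ of them. The total size of such strips is therefore at most

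$$2N\kappa\max\{1/\pi,\,h\}.\tag{1}$$

Rejections occur only when $\pi h\ge1$. Over the $\ell$ rates, the rejected strips have total size at most $2\ell N\kappa h=\delta Nu/2$.

Now consider the total load at rate $\pi$. Strips left open from rate $\pi/2$ have total size at most $4N\kappa/\pi$ by (1), and so contribute at most $4N\kappa$. A newly opened strip contributes $\pi|A|<2\kappa$. There are at most $PN/\delta$ strips, because each object meets at most $P$ tiles of each proposal. The total load is thus at most $6\kappa PN/\delta$, and at most $\delta N/\ell$ players exceed $L$ at this rate. □

Next we show that true complaints are not drowned out. Let $S$ be the set of fit players that remain active throughout the audit.

**Lemma 12.** *With probability at least $1-n^{-10}$, every accepted strip $A\times\{o\}$ is wrong for fewer than $\eta|A|$ players of $S$.*

*Proof.* Fix a rate. An active honest player draws more than $6L$ entries with probability at most $2^{-6L}$. A fit player draws at most $\pi h$ wrong entries in expectation, so it exceeds its ration with probability at most $2^{-\lambda}$. If none of these events occurs, every wrong entry drawn by an active fit player produces a complaint that counts.

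Suppose that an open strip is wrong for at least $\eta|A|$ fit players who are active after (a). If $\pi=1$, they all draw it. Otherwise $\pi|A|\ge\kappa$, so the number who draw it is binomial with mean at least $\pi\eta|A|\ge\lambda$. It falls below $\pi\eta|A|/2$ with probability at most $e^{-\lambda/8}$.

Each of these failure probabilities is at most $n^{-14}$. Take a union bound over $\ell$ rates, $n$ players and at most $n^2$ strips. □

### 6.5 Step 3: Filling

Each accepted strip may be wrong for a few players, and different strips could conceivably harm different players. A small needle number rules this out.

**Lemma 13.** *Under the conclusion of Lemma 12, at most $\delta N$ players of $S$ receive a wrong entry. Moreover, Step 3 deactivates at most $\delta N$ players.*

*Proof.* Consider a tile $A\times C$ with value $b$. Let $A'$ be the set of players in $A\cap S$ whose true opinion is $1-b$ in some accepted strip of this tile. Apply Lemma 5 to the true matrix of $G$. It gives at most $P$ accepted strips such that every member of $A'$ has a wrong entry in one of them. Hence $|A'|\le P\eta|A|$.

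Each row meets at most $P$ tiles, so the sizes $|A|$ sum to at most $PN$. At most $P^2\eta N=\delta N$ players of $S$ are therefore harmed.

The remaining blanks of active players lie in rejected strips. By Lemma 11, at most $\delta N$ of these players have more than $u/2$ blanks. □

### 6.6 Concluding Claims

**Theorem 14.** *In ExactScore, each honest player makes $O(P^3\ell^8/\gamma^4)$ probes. With probability at least $1-n^{-8}$, all but $\gamma(|Q|+|O|)$ players of $G$ output their exact preferences on $O$, whatever the dishonest players do.*

*Proof.* A player makes at most $\ell(t+6L\ell)$ probes, which gives the stated bound. By Lemmas 10–13, each complete phase loses at most $5\delta N$ good players. In the last phase $h<1$, so every fit player is exactly right, and all but $2\delta N$ good players are fit. The total loss is at most $5\ell\delta N=\gamma N$. A union bound over the phases gives the probability. □

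## 7. THE UNIVERSAL PROTOCOL

We now allow departures from the model, models with needles, and unequal budgets. The players share a parameter $\varepsilon\in[1/n,1)$, and player $p$ has its own integer budget $B_p\ge1$. Set

$$P=\ell^2,\qquad\gamma=\frac{\varepsilon}{20\ell},\qquad R=\lceil2P\lambda/\gamma^2\rceil\le n^3.$$

A matrix is *simple* if it is coarse or has a tiling of width at most $P$. Deleting rows preserves simplicity. By Lemma 8, the number of simple matrices whose rows are a subset of the players and whose columns are all the objects is at most

$$n^{10nP}+(\sqrt n+1)^{2n}2^n\le n^{11nP}.\tag{2}$$

### 7.1 Blocks

We use blocks of objects that usually avoid $D$ disagreements but usually detect $48D$ of them.

**Lemma 15.** *For each $g\le32n$ there are $R$ partitions of the objects, each into $g$ possibly empty blocks, such that:*

1. *every block has at most $6n/g+\lambda$ objects;*
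2. *every set of $3g$ objects meets at least $3Rg/4$ of the $Rg$ blocks.*

*Proof.* In each partition, assign the objects to blocks independently and uniformly. Property 1 fails with probability at most $Rg2^{-\lambda}<1/2$.

For property 2, fix $3g$ objects and a collection of fewer than $3Rg/4$ blocks. Let $a_i$ be the fraction of the blocks of partition $i$ that belong to the collection. The objects land only in the collection with probability $\prod_ia_i^{3g}\le(3/4)^{3gR}$, by the AM–GM inequality. So property 2 fails with probability at most
$$n^{3g}2^{Rg}(3/4)^{3gR}=\big(n^3(27/32)^R\big)^g<1/2.\qquad\square$$

The players use the lexicographically first such family, so no shared randomness is needed.

---

**Figure 2: UniversalScore.** All calls to ExactScore use the parameters $P$ and $\gamma$.

1. Run ExactScore on all players and objects. Player $p$ obtains a candidate $w_0(p)$.

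2. For $D=1,2,4,\dots,2^{\ell-1}$, take the partitions of Lemma 15 with $g=16D$.

   (a) Each player picks one block from each partition, independently and uniformly, and announces its choices.

   (b) For each nonempty block, the players that picked it run ExactScore on it. A player's output is its *guess* for that block. If the block has at most $6B_p+\lambda$ objects, player $p$ also probes all of them and uses the true values as its guess instead. All guesses are posted.

   (c) An *explanation* is a simple matrix on a set of players, in which each row agrees entirely with that player's guess on at least $3R/4$ of its chosen blocks. Greedily select disjoint explanations of at least $\gamma n$ players until none remains. Let $w_D(p)$ be the row of $p$, or the zero vector if $p$ is uncovered.

3. Each player applies RSelect to its $\ell+1$ candidates and outputs the result.

---

### 7.2 Analysis

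**Lemma 16.** *Fix a scale $D$, a set $H$ of honest players, and a simple matrix $W^*$ on $H$ with $|W^*(p)-v(p)|\le D$ for all $p\in H$. Assume that either*

*(i) $W^*$ is $P$-tame, or*

*(ii) $B_p\ge n/(16D)$ for all $p\in H$.*

*Then, with probability at least $1-n^{-3}$, all but $18\gamma n$ players $p\in H$ satisfy $|w_D(p)-v(p)|<48D$.*

*Proof.* Call a block *noisy* for $p$ if $v(p)$ and $W^*(p)$ differ on it. Each choice is noisy with probability at most $D/g=1/16$. Except with probability $ne^{-R/128}$, no player of $H$ chooses more than $R/8$ noisy blocks.

In case (ii), all guesses of players in $H$ are correct, by property 1. In case (i), condition on the choices. Among the players of $H$ that picked a given block, those for whom it is not noisy have a $P$-tame true matrix on it. Apply Theorem 14 and sum over the blocks of one partition. At most $2\gamma n$ players of $H$ guess wrongly on a non-noisy block of that partition, however the dishonest players spread themselves over the blocks. Hence at most $16\gamma n$ players do so in more than $R/8$ partitions.

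In both cases, all but $16\gamma n$ players of $H$ are *reliable*: on at least $3R/4$ chosen blocks, their guess equals both $v(p)$ and $W^*(p)$. The uncovered reliable players, with their rows of $W^*$, form an explanation. So there are fewer than $\gamma n$ of them.

Say that a vector $w$ *deceives* an honest player $p$ if $|w-v(p)|\ge3g$, yet $w$ agrees with $v(p)$ on at least $R/2$ chosen blocks. For a fixed $w$ at this distance, property 2 bounds the expected number of agreeing blocks by $R/4$. So $w$ deceives $p$ with probability at most $e^{-R/8}$.

Honest players choose independently. By (2), the probability that some simple matrix deceives at least $\gamma^2n$ honest players, each by its own row, is at most
$$n^{11nP}\,2^n\,e^{-R\gamma^2n/8}\le n^{11nP}\,2^n\,e^{-20P\ell n}\le e^{-n}.$$
Outside this event, the at most $1/\gamma$ selected explanations deceive at most $\gamma n$ honest players.

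For a covered reliable player, $w_D(p)$ and $v(p)$ each match the guess on at least $3R/4$ blocks. They therefore match each other on at least $R/2$. Unless $p$ is deceived, its error is less than $3g=48D$.

The total failure probability is at most $ne^{-R/128}+Rg\,n^{-8}+e^{-n}\le n^{-3}$. □

We can now prove the main theorem.

**Theorem 17.** *In UniversalScore, each honest player $p$ makes $B_p(\log n/\varepsilon)^{O(1)}$ probes and uses only private coins. There is an absolute constant $C$, and for every model $f$ there are $c>0$ and $n_0$, such that the following holds for $n\ge n_0$.*

*Fix any set $G$ of honest players with budgets $B_p\le n^c$, and any $f$-matrix $v^*$ with a row for each player of $G$. Let $D_p=|v(p)-v^*(p)|$. For any number and any behavior of the dishonest players, with probability at least $1-1/n$, all but $\varepsilon n$ players $p\in G$ satisfy*

$$|w(p)-v(p)|\;\le\;C\,\rho_f(B_p,D_p)\;\le\;48C\cdot\mathrm{OPT}_f(n,B_p,D_p).$$

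*Proof.* A player takes part in at most $1+\ell R$ runs of ExactScore. It makes at most $\ell R(6B_p+\lambda)+O(\ell^3)$ further probes. This proves the probe bound.

We take $c\le1/2$, so the second inequality is Claim 3. By Theorem 4, it remains to show that all but $\varepsilon n$ players of $G$ have a candidate with error $O(\rho_f(B_p,D_p))$. This is trivial if $f$ is unrestricted.

Suppose that $f$ is needle-free. By Lemma 7, $v^*$ is $P$-tame. By Theorem 14, $w_0(p)$ is exact for all but $2\gamma n$ players with $D_p=0$. At each scale $D$, apply Lemma 16(i) to $H=\{p\in G:D_p\le D\}$ and the corresponding rows of $v^*$. A player with $D_p\ge1$ has a scale with $D_p\le D<2D_p$. Unless it is exceptional at that scale, its candidate has error less than $96D_p$.

Suppose that $f$ is intermediate, and take $c$ from Lemma 9. At each scale $D\ge n^{1-c}$, let
$$H=\{p\in G:\ 2D_p+n/B_p\le D\}.$$
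Lemma 9 gives a coarse matrix within distance $D/2$ of $v^*$, and hence within distance $D$ of $v(p)$ for each $p\in H$. So Lemma 16(ii) applies.

If $2D_p+n/B_p>n$, any output suffices for $p$. Otherwise consider the least scale $D\ge2D_p+n/B_p$. It is at least $n^{1-c}$ because $B_p\le n^c$. Unless $p$ is exceptional at that scale, its candidate has error less than $192(D_p+n/B_p)$.

In either case there are at most $2\gamma n+18\ell\gamma n\le\varepsilon n$ exceptional players. The failure probability, including that of RSelect, is at most $n^{-8}+\ell n^{-3}+n^{-2}\le1/n$. □

**The conjecture of [8].**
Draw all features independently and uniformly from $[0,1]$ in the threshold model. Take $B_p=1$ and $\varepsilon=1/\log n$. With a budget $T=\log^{O(1)}n$, all but $n/\log n$ players learn their vectors exactly.

On the other hand, with high probability each player has fewer than $n/(4T)$ others whose feature is within $1/(16T)$ of its own, and it differs from everyone else on at least $n/(32T)$ objects. Its median distance to the closest $n/T$ players is therefore $\Omega(n/T)$, so that distance is not a lower bound on the error.

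## 8. WHEN DISHONESTY IS EXPENSIVE

One might suspect that every protocol that survives crashes can cheaply be made to survive lies. This is false.

**Theorem 18.** *For every large power $n$ of $16$, there is a class $\mathcal C_n$ of $n\times n$ preference matrices with the following properties.*

1. *If faulty players only crash, then however many do so, $O(\log^3n/\varepsilon)$ probes per player give exact vectors to all but $\varepsilon n$ non-faulty players, with probability at least $1-1/n$.*
2. *For every protocol with budget $n^{1/8}$, there are an input in $\mathcal C_n$ and a strategy for $O(n^{7/8})$ dishonest players such that, with probability $1-o(1)$, at most $n^{2/3}$ honest players have error less than $\sqrt n$.*

*Proof.* Write $n=2^{4a}$. Divide the objects into $\sqrt n$ groups of size $\sqrt n$, named by strings of $2a$ bits. Player $p$ likes exactly the objects of one group $\sigma(p)$.

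Identify the players with the field $\mathbb F_n$, and put $k_i=2^i\sqrt n$. The class $\mathcal C_n$ consists of the inputs in which, for each $i\le2a$, bit $i$ of $\sigma(p)$ is the first bit of $\phi_i(p)$, for some polynomial $\phi_i$ over $\mathbb F_n$ of degree less than $k_i$.

*Part 1.* Let $T=\lceil4\ell^2/\varepsilon\rceil$. At stage $i$, each player has an estimate of its first $i-1$ bits. This leaves $2n/k_i$ candidate groups. If there are at most $T$ candidates, the player probes one object in each and stops. This happens by stage $2a$.

Otherwise the player probes one object in each of $T$ distinct random candidates, and posts $\sigma(p)$ if it finds its group. Everyone then estimates bit $i$ using the first polynomial of degree less than $k_i$ that is consistent with the posts.

Non-faulty players with correct estimates post independently, each with probability $Tk_i/(2n)$. A polynomial that gives the wrong bit to at least $\varepsilon n/\ell$ of them survives with probability at most $e^{-2\ell k_i}$. There are $n^{k_i}$ polynomials. So, with probability at least $1-1/n$, each of the at most $\ell$ stages loses at most $\varepsilon n/\ell$ players.

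*Part 2.* Add a last probe by each player, in the group whose indicator vector is closest to its output. A player with error less than $\sqrt n$ then probes its own group. Each player now makes at most $T=\lfloor n^{1/8}\rfloor+1$ probes. We may assume that it never probes a group twice and stops probing after a positive answer, since the omitted answers are known.

Choose the polynomials independently and uniformly. Call the first $a$ bits of a group's name its *head* and the others its *tail*. Each has $m=n^{1/4}$ possible values. Every player's head is uniform. The tails are uniform, $n^{3/4}$-wise independent, and independent of the heads.

Make each player dishonest independently with probability $\beta=T/m$. A dishonest player follows the protocol but invents its answers. It answers positively only on its $J$-th probe of a group with the *wrong* head. Here $J$ takes each value in $\{1,\dots,T\}$ with probability $(1-\beta)/T$, and is infinite otherwise.

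First consider an *ideal* experiment in which the tails are fully independent. Fix the heads and any sequence of at most $T$ distinct groups probed by a player. Its positive answer occurs at any given position with probability $(1-\beta)/m$. At a position with the right head this comes from the honest case, and at a position with the wrong head from the dishonest case.

Given the protocol's coins, the probability of a transcript is a product over the players, and so it does not depend on the heads. Thus the transcript is independent of the heads, and every probe is positive with conditional probability at most $2/m$.

A *test* is a probe by an honest player of a group with the right head. The expected number of tests is at most $nT/m=O(n^{7/8})$. The expected number of positive tests is at most $2nT/m^2=O(n^{5/8})$. Let $r=n^{2/3}$. By Markov's inequality, with probability $1-o(1)$ there are at most $rm$ tests, of which at most $r$ are positive.

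We transfer this to the real experiment by truncated inclusion–exclusion, as in [7]. Fix everything except the tails. The execution is then a decision tree whose queries are tests. Consider a reachable leaf with at most $rm$ tests and at most $r$ positive ones. Reaching it means that:

- at most $r$ specified players have specified tails; and
- for every other player $p$, the event $E_p$ that its tail is among its tested values does not occur.

The first condition has the same probability in both experiments, so condition on it. We have $\Pr[E_p]\le T/m\le1/2$ and $\sum_p\Pr[E_p]\le r$. In the ideal experiment, the second condition therefore has probability at least $4^{-r}$.

In the real experiment, the events $E_p$ are still $j$-wise independent for $j=n^{3/4}/2$. By the Bonferroni inequalities, the two probabilities of the second condition differ by at most
$$r^j/j!\le(er/j)^j=o(4^{-r}).$$
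So every such leaf retains, uniformly, a $1-o(1)$ fraction of its ideal probability.

Summing over these leaves, with probability $1-o(1)$ at most $r$ honest players ever probe their own group. With probability $1-o(1)$ there are also at most $2\beta n=O(n^{7/8})$ dishonest players. Averaging fixes the input and the dishonest set. □

There is no conflict with Theorem 17. The class $\mathcal C_n$ depends on $n$ and on the identities of the players, and it is not the set of $n\times n$ matrices of any model.

## 9. CONCLUSION

For a fixed binary preference model and budgets up to $n^c$, the achievable accuracy is decided by whether the model contains arbitrarily large needle patterns and whether it contains all matrices. Up to polylogarithmic factors in the budget and $n/\log n$ exceptional players, it does not depend on knowing the model, on sharing randomness, or on the honesty of the other participants.

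Several questions remain. The most immediate is whether the searches for proposals and explanations can be replaced by polynomial-time procedures. The polylogarithmic factors can probably be reduced a great deal. We do not know the optimal error in intermediate models for budgets above $n^c$, or whether dishonesty remains harmless there. Finally, extending the classification to numerical scores by our method would require an analogue of Lemma 7 for more than two values.
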